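# EFFICIENCY VERSUS POINTWISE CONSISTENCY FOR AUTOMATIC KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

We study the kernel density estimate on $R^d$, $d\ge2$, when the entire smoothing matrix is chosen from the data. For $1\le p<2$ and bounded kernels with light enough tails, no method of choice has both of the following properties for all densities on the unit cube that are bounded by 2: an expected $L_p$ error within a constant factor of that of the best matrix, and convergence in probability at almost every point. For $p=2$ and mildly regular kernels, such a method exists. We also show that every density estimate can be modified so that it converges almost surely at almost every point, for all densities. The expected $L_1$ error of the modification is at most twice that of the original at sample size $(1-o(1))n$, plus $O(n^{-1/2}\log n)$. The factor 2 is best possible.

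*AMS subject classifications.* Primary 62G07; secondary 60F15, 42B25.

*Key words and phrases.* Automatic kernel estimates, smoothing matrix, oracle inequality, pointwise consistency, Nikodym set.

**1. Introduction.** An automatic density estimate should converge whatever the density, and its error should be close to what the best smoothing parameter would have given. With a single smoothing factor, the second property implies the first, by the pointwise theorem of Devroye and Penrod (1984). Our main purpose is to show that with a smoothing matrix and the $L_1$ error, the second property *excludes* the first. We then determine what must be given up in order to have both.

Let $X_1,X_2,\dots$ be independent with density $f$ on $R^d$. For an invertible matrix $H$, write $|H|$ for the absolute value of its determinant and $\|H\|$ for its operator norm. The *kernel estimate* with *smoothing matrix* $H$ is

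$$f_{nH}(x)=n^{-1}\sum_{i=1}^nK_H(x-X_i),\qquad K_H(x)=|H|^{-1}K(H^{-1}x).\tag{1}$$

Throughout, $K$ is a density for which $(1+\|x\|)^{d+1}K(x)$ is bounded. This covers the normal kernel and all bounded kernels with compact support.

An *automatic kernel estimate* is $f_n=f_{n'H_n}$, where $H_n$ is a measurable function of $X_1,\dots,X_n$ and $n'$ is a nonrandom integer with $n/2\le n'\le n$. Usually $n'=n$, but some methods reserve part of the sample for choosing $H_n$. The best expected $L_p$ error is

$$J_n(f)=\inf_HE\|f_{nH}-f\|_p.\tag{2}$$

DEFINITION. Fix positive numbers $\delta_n$ tending to 0, however slowly. The estimate $f_n$ is *$L_p$ efficient at $f$* if
$$\limsup_{n\to\infty}\frac{E\|f_n-f\|_p}{J_n(f)+\delta_n}<\infty.$$

No uniformity in $f$ is required. Let $Q=[0,1]^d$, and let $\mathcal F$ be the set of densities that vanish outside $Q$ and are bounded by 2. With the $L_1$ distance, $\mathcal F$ is a complete metric space.

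THEOREM 1. *Let $d\ge2$ and $1\le p<2$, and let $f_n$ be any automatic kernel estimate. For every $f$ in a dense $G_\delta$ subset of $\mathcal F$, at least one of the following holds.*

A. *The estimate is not $L_p$ efficient at $f$.*

B. *For almost all $x\in Q$, every number in $[0,2]$ is the limit in probability of a subsequence of $f_n(x)$.*

*In particular, no automatic kernel estimate is $L_p$ efficient at all $f\in\mathcal F$ and also satisfies $f_n(x)\to f(x)$ in probability, almost all $x$, all $f\in\mathcal F$.*

The conflict has three ingredients: the matrix is chosen without knowledge of $f$, the exponent $p$ is less than 2, and the estimate has the form (1). The next three theorems remove them one at a time.

THEOREM 2. *Let $K$ be the standard normal density, and let $1\le p\le2$. For each $f\in\mathcal F$ there are nonrandom matrices $H_n$, depending upon $f$, such that*
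$$E\|f_{nH_n}-f\|_p\le(d+1)(J_n(f)+1/n)$$
*and $f_{nH_n}(x)\to f(x)$ in probability, almost all $x$.*

THEOREM 3. *Let $p=2$, and suppose that $\|K_A-K\|_1=O(\|A-\mathrm{Id}\|)$ as $A\to\mathrm{Id}$. There are an automatic kernel estimate $f_n=f_{nH_n}$ and a constant $C$, depending only upon $K$, such that for all $f\in\mathcal F$:*

A. *$E\|f_n-f\|_2\le C\big(J_n(f)+\sqrt{\log n/n}\,\big)$ for all $n\ge2$.*

B. *$f_n(x)\to f(x)$ almost surely, almost all $x$.*

The condition on $K$ holds for the normal kernel, the Epanechnikov kernel and the uniform density on a ball. The last theorem involves no kernel and no condition on $f$. A *density estimate* is any measurable function of $x$ and the data that is a density in $x$.

THEOREM 4. A. *There are integers $m=m(n)\le n$ with $m/n\to1$ such that, from any density estimate $g_n$ on $R^d$, one can construct a density estimate $\tilde g_n$ with the following properties. For every density $f$, $\tilde g_n(x)\to f(x)$ almost surely, almost all $x$, and for all $n$,*

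$$E\|\tilde g_n-f\|_1\le2E\|g_m-f\|_1+\frac{\log m}{\sqrt m}.\tag{3}$$

B. *Let $c<2$, and let $m=m(n)\to\infty$ and $\delta_n\to0$ be arbitrary. There is a density estimate $g_n$ for which the following holds. If a density estimate $\tilde g_n$ satisfies*
$$E\|\tilde g_n-f\|_1\le cE\|g_m-f\|_1+\delta_n\quad\text{for all }n\text{ and all }f\in\mathcal F,$$
*then, for $f$ uniform on $Q$, $\tilde g_n(x)$ fails to converge to $f(x)$ in probability on a set of positive measure.*

It has been known since Nikodym (1927) that averages of a bounded function over thin rotated rectangles can diverge; see de Guzmán (1975). For a given sequence of rectangles, conditions for convergence or divergence were obtained by Stokolos (1988) and by D'Aniello, Gauvan, Moonens and Rosenblatt (2022). Devroye and Krzyżak (2002) used the theory for rectangles parallel to the axes in density estimation.

In the divergence results of this kind, the shapes are fixed first and the function is built afterwards. A selector moves second, and it is free to avoid bad shapes. Theorem 2 shows that good shapes with nearly optimal error always exist. The content of Theorem 1 is that they cannot be found from the data.

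Among statistical results, the closest appear to be those of Cai, Low and Zhao (2007), who found trade-offs between global risk and the risk at a fixed point, and of Devroye and Lugosi (2000), who showed that a smoothing factor depending upon $x$ cannot be tuned efficiently. In our problem efficient tuning is possible, and it costs convergence itself at almost every point.

The proof of Theorem 1 combines Nikodym's set with perturbations too fine for a given sample size to detect, a device familiar from Devroye (1983). Theorems 3 and 4 impose Doob's stopping argument on partitions that are not nested. The use of stopping times to obtain pointwise convergence beyond martingales goes back to Austin, Edgar and Ionescu Tulcea (1974). Adjusting a function to match empirical frequencies on a family of sets is an idea found in Barron, Györfi and van der Meulen (1992) and in Hébert-Johnson, Kim, Reingold and Rothblum (2018).

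Section 2 contains some consequences. All proofs are in Section 3.

**2. Applications.**

1. *One smoothing factor.* Let $H_n=h_n\mathrm{Id}$ with $h_n>0$, let $n'=n$, and let $K$ be Riemann integrable with compact support. Suppose that $f_n$ is $L_p$ efficient at $f\in\mathcal F$ for some $p\in[1,2]$. Then $E\|f_n-f\|_1\to0$. Taking Fourier transforms gives $h_n\to0$ in probability. Lemmas 1 and 2 below, with $D=n^{-1/d}\mathrm{Id}$, give $nh_n^d\to\infty$ in probability. By Theorem 2A of Devroye and Penrod (1984), these two conditions imply $f_n(x)\to f(x)$ in probability, almost all $x$. Thus Theorem 1 has no counterpart for a scalar smoothing factor.

2. *The minimum distance estimate.* Devroye and Penrod proposed that automatic estimates should aim at the smallest $L_1$ error. Devroye and Lugosi (1996) achieved this, up to a constant factor, for all densities. Their method extends to smoothing matrices when $K$ is uniform on the unit ball (Devroye and Lugosi, 2001, Chapter 12). With half of the sample held out, it gives an automatic kernel estimate with

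$$E\|f_n-f\|_1\le C\big(J_n(f)+\sqrt{\log n/n}\,\big)\tag{4}$$

for all densities $f$, where $p=1$ and $C$ depends only upon $d$.

By Theorem 1, this estimate diverges at almost every point of $Q$ for all $f$ in a dense $G_\delta$ subset of $\mathcal F$. The same is true of every other selector that satisfies (4), so the defect cannot be cured by a better selection rule.

3. *An estimate with both properties.* Apply Theorem 4A to the estimate in (4). For $n/2\le m\le n$, Jensen's inequality gives
$$E\|f_{mH}-f*K_H\|_1\le2E\|f_{nH}-f*K_H\|_1,$$
and hence $J_m(f)\le5J_n(f)$. We obtain a density estimate that converges almost surely at almost every point and has expected $L_1$ error $O(J_n(f)+n^{-1/2}\log n)$, for all densities on $R^d$. It is a kernel estimate that has been raised or truncated on each of at most $\log n$ sets.

4. *Other estimates.* Theorem 4A applies equally to series, tree and likelihood estimates. Suppose that some density estimate has expected $L_1$ error $O(n^{-a})$, $0<a<1/2$, uniformly over a class of densities. Then the same rate is attained by an estimate that is strongly consistent almost everywhere for all densities. The modification does not depend upon the class, so adaptation over several classes is preserved.

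5. *Least squares methods.* Least squares criteria are the classical route to $L_2$ efficiency (Stone, 1984; Wegkamp, 1999). The selector of Theorem 3 uses such a criterion, but changes its matrix only when the estimated gain exceeds an observable threshold. By Theorem 1, when $d\ge2$ it fails to be $L_p$ efficient on $\mathcal F$ for every $p<2$. We do not decide whether ordinary cross-validation over all matrices is pointwise consistent on $\mathcal F$, and we do not treat $p>2$.

**3. Proofs.** We write $\lambda$ for Lebesgue measure, $I_B$ for the indicator of $B$, $K^*=\sup K$, and $\hat g(\xi)=\int e^{i\xi\cdot x}g(x)\,dx$. The random vector $Z$ has density $K$, so that $f*K_H(x)=Ef(x-HZ)$. We write $E_f$ when the density of the sample varies. In all cases $1\le p\le2$. If $f\in\mathcal F$ and $g$ is a density, then

$$\|g-f\|_1=2\int_Q(f-g)_+\le2\|g-f\|_p.\tag{5}$$

LEMMA 1. (Bounds for the variation.) *There are positive constants $c_0,c_1,c_2,c_3$, with $c_1\le1$ and depending only upon $K$, such that the following hold for $f\in\mathcal F$ and $v=n|H|$.*

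A. *$\operatorname{Var}f_{nH}(x)\le2K^*/v$ for all $x$. If $\|H\|\le1$, then $E\|f_{nH}-f*K_H\|_p\le c_0v^{-1/2}$.*

B. *If $|H|\le c_2$, then $E\|f_{nH}-f\|_1\ge c_1(1+v)^{-1/2}$.*

C. *If $v\le c_3$, then $\|f_{nH}-f\|_1\ge1$ for every sample.*

PROOF. The variable $S(x)=v(f_{nH}(x)-f*K_H(x))$ is a sum of $n$ independent centered terms bounded by $K^*$. Its variance satisfies $\sigma^2(x)\le K^*v\,f*K_H(x)\le2K^*v$.

Put $w(x)=(1+\|x\|)^{d+1}$. By the Cauchy–Schwarz inequality,
$$\|g\|_p^2\le\max(\|g\|_1^2,\|g\|_2^2)\le C\int g^2w.$$
For $\|H\|\le1$,
$$E\int(f_{nH}-f*K_H)^2w\le v^{-1}E\int K^2(z)w(X_1+Hz)\,dz\le C/v.$$
This proves A.

Since $\int(f*K_H)^2\le2$, we have $\int\sigma^2\ge v(\int K^2-2|H|)$. This is at least $v\int K^2/2$ when $|H|\le c_2=\int K^2/4$. Also $ES^4\le3\sigma^4+K^{*2}\sigma^2$, so Hölder's inequality gives
$$E|S|\ge\frac{\sigma^2}{(3\sigma^2+K^{*2})^{1/2}}\ge\frac{\sigma^2}{(6K^*v+K^{*2})^{1/2}}.$$
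Integrate over $x$ and use $E|f_{nH}(x)-f(x)|\ge E|S(x)|/(2v)$ to obtain B.

For C, take a ball $B$ with $\int_BK\ge3/4$. The set $\bigcup_i(X_i+HB)$ has mass at least $3/4$ under $f_{nH}$ and at most $2v\lambda(B)$ under $f$. Take $c_3=1/(8\lambda(B))$. ∎

Part A implies that $J_n(f)\to0$ for all $f\in\mathcal F$.

LEMMA 2. (Uniform concentration.) *Let $\mathcal D$ be a compact set of invertible matrices. For an invertible matrix $D$, a Borel set $S$ and a function $g$ integrable on $S$, put $\Lambda(A)=\int_S|f_{n,DA}-g|$. Then*
$$E\sup_{A\in\mathcal D}|\Lambda(A)-E\Lambda(A)|\to0\quad\text{as }n\to\infty,$$
*uniformly in $f$, $D$, $S$ and $g$.*

PROOF. Changing one observation changes $\Lambda(A)$ by at most $2/n$. Hence $\operatorname{Var}\Lambda(A)\le1/n$, by the bounded differences form of the Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Chapter 3).

Moreover, $|\Lambda(A)-\Lambda(A')|\le\|K_A-K_{A'}\|_1$, and $\{K_A:A\in\mathcal D\}$ is compact in $L_1$. If this set has a $t$-net with $N(t)$ elements, the expectation is at most $2t+\sqrt{N(t)/n}$. ∎

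Below, uniformly bounded functions are said to converge *weakly* if their integrals against every integrable function converge.

LEMMA 3. (Fine oscillations are invisible.) *If $f^r\to f$ weakly in $\mathcal F$, then $E_{f^r}\Phi\to E_f\Phi$ for each fixed $n$ and each bounded measurable $\Phi=\Phi(X_1,\dots,X_n)$.*

PROOF. This is clear when $\Phi$ is a product of functions of one observation each. Such products span a dense subspace of $L_1(Q^n)$, and all the joint densities are bounded by $2^n$. ∎

For $0\le b\le1$, let $\Pi_b$ be the diagonal matrix with entries $1,\dots,1,b$.

LEMMA 4. (A finite Nikodym configuration.) *Let $d\ge2$, let $\eta,\rho>0$, and let $\mathcal C$ be a compact set of invertible matrices. There are an open $\mathbb Z^d$-periodic set $O$ with $\lambda(O\cap Q)\le\rho/4$, orthogonal matrices $U_1,\dots,U_N$, a Borel partition $S_1,\dots,S_N$ of $R^d$, and $b_0>0$, such that*
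$$P(x-U_k\Pi_bAZ\notin O)<\eta\quad\text{for all }x\in S_k,\ A\in\mathcal C,\ 0\le b<b_0.$$

PROOF. There is a null set $\mathcal N\subset R^d$ such that every $x\in R^d$ lies on a hyperplane contained in $\mathcal N\cup\{x\}$. This is Falconer's (1986) form of Nikodym's theorem. Let $O$ be an open periodic set that contains $\mathcal N+\mathbb Z^d$ and has $\lambda(O\cap Q)\le\rho/4$.

For each $x$, choose an orthogonal matrix $U$ such that $x+U\Pi_0R^d$ is such a hyperplane. Since $d\ge2$, we have $\Pi_0AZ\ne0$ almost surely. Thus the function
$$(x',b,A)\mapsto P(x'-U\Pi_bAZ\notin O)$$
vanishes on $\{x\}\times\{0\}\times\mathcal C$. It is upper semicontinuous because $O$ is open. By compactness, it is less than $\eta$ for all $A\in\mathcal C$ when $x'$ is near $x$ and $b$ is small. Cover $Q$ by finitely many of these neighborhoods and use periodicity. ∎

The next lemma needs some notation. Fix an automatic kernel estimate $f_n$. For an integer $\kappa\ge1$, let
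$$\mathcal E_\kappa=\{f\in\mathcal F:\ E_f\|f_n-f\|_p\le\kappa(J_n(f)+\delta_n)\text{ for all }n\ge\kappa\}.$$
For $g\in L_p$, put
$$\omega(g,\ell)=E\sup_{\|z\|\le\ell\|Z\|}\|g(\cdot-z)-g\|_p.$$
This is a seminorm in $g$, is at most $2\|g\|_p$, and tends to 0 with $\ell$. It bounds $\|g*K_H-g\|_p$ whenever $\|H\|\le\ell$.

Let $e_1,\dots,e_d$ be the standard basis, and put $\nu_j=e_j+je_d$. The $\nu_j$ form a basis, have norms at most $d+1$, and have distinct positive last coordinates. Given $\ell>0$, an orthogonal matrix $U$, a Borel set $B\subset Q$ and $0<b\le1$, define

$$D=\ell U\Pi_b,\qquad\xi_j=(D^{-1})^T\nu_j,\qquad\psi_b(x)=\frac{I_B(x)}d\sum_{j=1}^d\cos(\xi_j\cdot x+\alpha).\tag{6}$$

The phase $\alpha$ is chosen so that $\int\psi_b=0$. This is possible because adding $\pi$ to $\alpha$ changes the sign of the integral. We call $\psi_b$ a *wave*.

As $b\to0$, the vectors $\xi_j$, their sums in pairs, and their differences $\xi_j-\xi_l$ with $j\ne l$ all tend to infinity. By the Riemann–Lebesgue lemma,

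$$\psi_b\to0\text{ weakly},\qquad|\hat\psi_b(\xi_j)|\to\lambda(B)/(2d).\tag{7}$$

We now show that a wave compels an efficient selector to use the matrix $D$, up to a bounded factor. It is essential that the bound does not depend upon the amplitude of the wave.

LEMMA 5. (Forcing the smoothing matrix.) *Let $d\ge2$, $\kappa\ge1$ and $0<\eta<1$. There are $\theta,\ell_0\in(0,1)$, $M\ge1$ and a compact set $\mathcal C$ of invertible matrices, depending only upon $K$, $\kappa$ and $\eta$, with the following property.*

*Fix $0<\varepsilon\le c_1$, $0<\ell\le\ell_0$, $U$, $B$ and $g\in\mathcal F$ such that*
$$\lambda(B)\ge1/2,\qquad\omega(I_B,\ell)\le\theta,\qquad\omega(g,\ell)\le\theta\varepsilon.$$
*Suppose that $f=g+\varepsilon\psi_b$ belongs to $\mathcal E_\kappa$ for all $b$, and put $n=\lceil M/(\varepsilon^2|D|)\rceil$. Then for every Borel set $S\subset Q$ and every real $y$, as $b\to0$,*

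$$E_f\int_S\min(1,|f_n-y|)\le(\eta+c_4\varepsilon)\lambda(S)+\sup_{A\in\mathcal C}\int_S|f*K_{DA}-y|+o(1),\tag{8}$$

*where $c_4=2\sqrt{K^*}/c_1$.*

PROOF. Put $\theta=\eta/(100\kappa d)$. Choose $\tau\in(0,1]$, and then $M\ge1$, such that
$$E\min(2,(d+1)\tau\|Z\|)\le\theta,\qquad c_0(M\tau^d)^{-1/2}\le\theta.$$

We first bound $J_n(f)$ by using $H=\tau D$. Since $\xi_j\cdot HZ=\tau\nu_j\cdot Z$,
$$\|\psi_b*K_H-\psi_b\|_p\le\omega(I_B,\ell)+\theta\le2\theta.$$
Thus $\|f*K_H-f\|_p\le3\theta\varepsilon$, and Lemma 1A gives $J_n(f)\le4\theta\varepsilon$.

As $b\to0$ we have $n\to\infty$, so eventually $n\ge\kappa$ and $\delta_n\le\theta\varepsilon$. Then $E_f\|f_n-f\|_1\le10\kappa\theta\varepsilon$ by (5). Hence the event
$$\Omega=\{\|f_n-f\|_1\le\varepsilon/(10d)\}$$
has probability at least $1-\eta$. Write $H_n=DA_n$. The conclusions of the next two paragraphs hold on $\Omega$, apart from events of probability $o(1)$.

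The transform $\hat f_n(\xi_j)$ is the product of $\hat K(A_n^T\nu_j)$ and the empirical characteristic function at $\xi_j$. The latter has mean $\hat f(\xi_j)$ and variance at most $2/n$. By (7), and since $\hat g(\xi_j)\to0$, we have $\liminf|\hat f(\xi_j)|\ge\varepsilon/(4d)$. On $\Omega$, we also have $|\hat f_n-\hat f|\le\varepsilon/(10d)$. It follows that $|\hat K(A_n^T\nu_j)|\ge1/2$ for all $j$. Since $\hat K$ vanishes at infinity and the $\nu_j$ form a basis, $\|A_n\|\le R$ for some $R\ge1$ depending only upon $K$. Choose $\ell_0$ such that $(\ell_0R)^d\le c_2$.

Next put $v=n'|DA_n|$, and note that
$$M/(2\varepsilon^2)\le n'|D|\le2M/\varepsilon^2.$$
By Lemma 1C, $v>c_3$. So $A_n$ lies in the compact set $\{\|A\|\le R,\ |A|\ge c_3\varepsilon^2/(2M)\}$, which does not depend upon $b$. Apply Lemma 2 on this set to the full $L_1$ error. Together with Lemma 1B, it gives $c_1(1+v)^{-1/2}\le\varepsilon/(5d)$. Since $\varepsilon\le c_1$, this implies $v\ge2c_1^2/\varepsilon^2$. Therefore $A_n$ belongs to
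$$\mathcal C=\{A:\ \|A\|\le R,\ |A|\ge c_1^2/M\}.$$

We have shown that $P(A_n\notin\mathcal C)\le\eta+o(1)$. By another application of Lemma 2, the left side of (8) is at most
$$\eta\lambda(S)+\sup_{A\in\mathcal C}E_f\int_S|f_{n',DA}-y|+o(1).$$
For $A\in\mathcal C$ we have $n'|DA|\ge c_1^2/(2\varepsilon^2)$. By Lemma 1A, the standard deviation of $f_{n',DA}(x)$ is then at most $c_4\varepsilon$. This proves (8). ∎

The last lemma is the basis of Theorems 3 and 4. The common refinement of all past partitions would have too many cells. We retain only the few sets that the proof of the maximal inequality requires.

LEMMA 6. (Histograms that obey a maximal inequality.) *Let $n_1<n_2<\cdots$, and let $1\le q_k\to\infty$ satisfy $\sum_k\sqrt{q_k/(n_{k+1}-n_k)}<\infty$. Let $g_k\ge0$ be functions on $R^d$ determined measurably by $X_1,\dots,X_{n_k}$. Let $\mu_k$ be the empirical measure of $X_{n_k+1},\dots,X_{n_{k+1}}$.*

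*There are nonrandom integers $0\le t_k\to\infty$, and partitions $\mathcal P_k$ of $R^d$ with at most $q_k$ cells, constructed from $X_1,\dots,X_{n_k}$ alone, such that for every density $f$:*

(i) *the functions $\lfloor t_k\min(g_k,t_k)\rfloor$ and $I_{\{\|x\|<t_k\}}$ are constant on each cell;*

(ii) *$\Delta_k=\sum_{A\in\mathcal P_k}|\mu_k(A)-\int_Af|$ satisfies $E\Delta_k\le\sqrt{q_k/(n_{k+1}-n_k)}$;*

(iii) *with probability one, the histograms $\chi_k$ converge to $f$ almost everywhere.*

*Here $\chi_k=\mu_k(A)/\lambda(A)$ on the cell $A$, with the value 0 when $\lambda(A)$ is 0 or $\infty$.*

PROOF. Take a countable set of simple functions that is dense in $L_1$. Let $(\phi_j,\varepsilon_j)$ be a sequence in which every pair consisting of one of these functions and a positive rational number occurs infinitely often. Let $a_j$ be the number of values of $\phi_j$.

Let $t_k\to\infty$ so slowly that (i) can be met with at most $\sqrt{q_k}$ cells. (One cell suffices when $t_k=0$.) Choose $k_1<k_2<\cdots$ so sparse that $\prod_{j:k_j\le k}2a_j\le\sqrt{q_k}$ for all $k$. For $k\ge k_j$, put
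$$F_{jk}=\{x:\ |\chi_l(x)-\phi_j(x)|>\varepsilon_j\text{ for some }l\text{ with }k_j\le l<k\}.$$
Define $\mathcal P_k$ recursively as the partition generated by the two functions in (i), together with $\phi_j$ and $F_{jk}$ for all $j$ with $k_j\le k$. It has at most $q_k$ cells and is independent of $\mu_k$. The Cauchy–Schwarz inequality gives (ii). In particular, $\sum\Delta_k<\infty$ almost surely.

The set $F_{j,k+1}\setminus F_{jk}$ is a union of cells of $\mathcal P_k$. None of them has infinite measure, because $\chi_k=\phi_j=0$ on a cell of infinite measure. For each such cell $A$,
$$\varepsilon_j\lambda(A)\le\Big|\mu_k(A)-\int_A\phi_j\Big|\le\Big|\mu_k(A)-\int_Af\Big|+\int_A|f-\phi_j|.$$
For fixed $j$, the sets $F_{j,k+1}\setminus F_{jk}$ are disjoint. Summing over $A$ and $k$ therefore gives

$$\varepsilon_j\,\lambda\Big(\sup_{k\ge k_j}|\chi_k-\phi_j|>\varepsilon_j\Big)\le\|f-\phi_j\|_1+\sum_{k\ge k_j}\Delta_k.\tag{9}$$

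Let $j\to\infty$ along the occurrences of a fixed pair $(\phi,\varepsilon)$, and apply Markov's inequality to $|f-\phi|$. We obtain
$$\lambda\big(\limsup_k|\chi_k-f|>2\varepsilon\big)\le2\|f-\phi\|_1/\varepsilon.$$
The right side can be made arbitrarily small by the choice of $\phi$. This proves (iii). ∎

PROOF OF THEOREM 1. *Reduction to a finite construction.* On $\mathcal F$, the function $f\mapsto E_f\|f_n-f\|_p$ is lower semicontinuous by Fatou's lemma. The function $J_n$ is an infimum of continuous functions, and so is upper semicontinuous. Hence $\mathcal E_\kappa$ is closed. Every $f\in\mathcal F$ at which the estimate is efficient belongs to some $\mathcal E_\kappa$.

For $0<y<2$ and $0<\eta<1$, let $\mathcal U(y,\eta)$ be the set of $f\in\mathcal F$ for which
$$\int_Q\inf_{n\ge1/\eta}E_f\min(1,|f_n(x)-y|)\,dx<8\eta.$$
The left side is a decreasing limit of continuous functions of $f$, so $\mathcal U(y,\eta)$ is open. We will prove that

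$$\mathcal U(y,\eta)\text{ meets every open ball of }\mathcal F\text{ contained in }\mathcal E_\kappa.\tag{10}$$

Given (10), the sets $\mathcal E_\kappa\setminus\mathcal U(y,1/j)$, for $\kappa\ge1$, $j\ge2$ and rational $y\in(0,2)$, are closed and nowhere dense. By Baire's theorem, the complement of their union is a dense $G_\delta$.

If $f$ lies in this complement and the estimate is efficient at $f$, then $f$ belongs to every $\mathcal U(y,1/j)$. By monotone convergence,
$$\liminf_nE_f\min(1,|f_n(x)-y|)=0$$
for almost all $x\in Q$ and all rational $y\in(0,2)$. By continuity in $y$, the same holds for all $y\in[0,2]$. This is statement B.

*Choice of the constants.* Take a ball as in (10). It contains a density $f^0$ that is constant on the dyadic cubes of some generation and satisfies $0<f^0<2$ on $Q$. Choose $0<\rho\le\eta$ so small that $y$ and the values of $f^0$ on $Q$ lie in $[2\rho,2-2\rho]$, and that the ball contains every $f\in\mathcal F$ with $\|f-f^0\|_1\le2\rho$.

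Take $\theta,\ell_0,M,\mathcal C$ from Lemma 5, and then $O,N,U_k,S_k,b_0$ from Lemma 4. Let $R$ bound $\|A\|$ on $\mathcal C$, and put $a=\lambda(O\cap Q)\le\rho/4$.

Divide $Q$ into $m$ congruent dyadic cubes $Q_1,\dots,Q_m$, on each of which $f^0$ is constant. Define the amplitudes
$$\varepsilon_k=\frac{16}{\theta}\Big(\frac8\theta\Big)^{k-1}m^{-1/p},\qquad1\le k\le N.$$
They satisfy $\sum_{i<k}\varepsilon_i\le\theta\varepsilon_k/4$. Take $m$ so large that

$$\varepsilon_N\le\min(c_1,\ \rho/4,\ \eta/c_4),\qquad2mN\varepsilon_N^2\le\rho^2/8.\tag{11}$$

This is possible because $m^{1-2/p}\to0$. It is the only use of the assumption $p<2$.

*The construction.* Starting from $f^0$, we modify the density in $m$ rounds. In round $j$ we insert a small periodic copy of $O$ in $Q_j$. We then add $N$ waves, which make the selector use the directions $U_1,\dots,U_N$ in turn.

Let $u$ denote the sum of the waves added so far, with their amplitudes. We will keep $|u|\le\rho$, and each wave will increase $\|u\|_2^2$ by at most $2\varepsilon_N^2$.

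Each wave will also produce one strict inequality, (13) below, concerning a fixed sample size. Every later modification depends upon a parameter, $\ell$ or $b$, and tends weakly to 0 with that parameter. *We always take the parameter so small that all the inequalities obtained earlier remain true.* There are finitely many of them, so Lemma 3 permits this.

Let $g_0$ be the density at the start of round $j$, and put
$$B=\{x\in Q:\ |u(x)|\le\rho/2\}.$$
By (11) and Chebyshev's inequality, $\lambda(B)\ge1/2$. Choose $\ell\le\ell_0$, a power of $1/2$ not exceeding the side of $Q_j$, so small that

$$\omega(I_B,\ell)\le\theta,\qquad\omega(g_0,\ell)\le\theta\varepsilon_1/4,\qquad\int_{Q_j}\pi_j\le\eta/m,\tag{12}$$

where $\pi_j(x)=P(\ell R\|Z\|\ge\operatorname{dist}(x,\partial Q_j))$. Add to $g_0$ the function
$$w_j(x)=(y-f^0(x))\,\frac{I_O(x/\ell)-a}{1-a}\,I_{Q_j}(x).$$
It has integral 0 and tends weakly to 0 with $\ell$. On $Q_j\cap\ell O$ we have $f^0+w_j=y$, and elsewhere $|w_j|\le\rho$. Moreover,
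$$\|w_j\|_1\le\rho/m,\qquad\omega(w_j,\ell)\le2\|w_j\|_p\le4m^{-1/p}=\theta\varepsilon_1/4.$$

For $k=1,\dots,N$ in turn, add $\varepsilon_k\psi_b$, where $\psi_b$ is the wave (6) formed with $\ell$, $U_k$, $B$ and a new parameter $b<b_0$.

These waves vanish outside $B$, and their amplitudes sum to at most $2\varepsilon_N\le\rho/2$. So the bound $|u|\le\rho$ is preserved. Consequently every intermediate function $f^0+\sum w_i+u$ has values in $[0,2]$, has integral 1, and is within $2\rho$ of $f^0$ in $L_1$. It therefore belongs to $\mathcal E_\kappa$.

Let $g$ be the density just before the $k$th wave of the round. Then
$$\omega(g,\ell)\le\theta\varepsilon_1/4+\theta\varepsilon_1/4+2\sum_{i<k}\varepsilon_i\le\theta\varepsilon_k,$$
so Lemma 5 applies to $f=g+\varepsilon_k\psi_b$.

Put $S_{jk}=Q_j\cap\ell S_k$. We have $|f-y|\le\rho$ on $Q_j\cap\ell O$, and $|f-y|\le2$ everywhere. For $x\in S_{jk}$ and $A\in\mathcal C$, Lemma 4 gives
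$$|f*K_{DA}(x)-y|\le\rho+2P(x-DAZ\notin Q_j\cap\ell O)\le3\eta+2\pi_j(x).$$
By (8) and (11), for small enough $b$ there is a sample size $n_{jk}\ge1/\eta$ such that

$$E_f\int_{S_{jk}}\min(1,|f_{n_{jk}}-y|)<5\eta\lambda(S_{jk})+2\int_{S_{jk}}\pi_j+\frac{\eta}{mN}.\tag{13}$$

Since $\int u\psi_b\to0$, we can also ensure that $\|u+\varepsilon_k\psi_b\|_2^2\le\|u\|_2^2+2\varepsilon_N^2$. This completes the description of a round.

*Conclusion.* After $m$ rounds we have one density $f$ in the given ball for which all $mN$ inequalities (13) hold. The sets $S_{jk}$ partition $Q$. Summing (13) and using (12) shows that $f\in\mathcal U(y,\eta)$. This proves (10) and the theorem. ∎

PROOF OF THEOREM 2. For a positive definite matrix $\Sigma$, let $R_n(\Sigma)=E\|f_{nH}-f\|_p$ with $H=\Sigma^{1/2}$. Covariances add under convolution, convolution with a density is a contraction of $L_p$, and the norm of the bias is at most the expected error. Hence, for all $m$ and $n$,

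$$R_n(\Sigma+\Sigma')\le R_n(\Sigma)+R_m(\Sigma').\tag{14}$$

Also, $J_n(f)$ is nonincreasing, because $f_{n+1,H}$ is an average of estimates based on $n$ observations.

Choose $\Sigma_n$ with $R_n(\Sigma_n)\le J_n(f)+1/n$. The corresponding biases tend to 0 in $L_1$, and taking Fourier transforms shows that $\Sigma_n\to0$. Consider the bounded set
$$T_n=\{\Sigma_m^{1/2}z:\ m\ge n,\ \|z\|\le1\}.$$
Pick $v_1,\dots,v_d\in T_n$ whose determinant, in absolute value, is at least half the supremum over all such choices. Let $m_1,\dots,m_d\ge n$ be the indices from which they come, and put
$$\Gamma_n=\Sigma_n+\Sigma_{m_1}+\dots+\Sigma_{m_d},\qquad H_n=\Gamma_n^{1/2}.$$
The error bound follows from (14). Clearly $H_n\to0$. By (5) and Lemma 1B, $n|H_n|\to\infty$, so the variance of $f_{nH_n}(x)$ tends to 0.

By Cramer's rule, each vector in $T_n$ is a combination of the $v_i$ with coefficients bounded by 2. Therefore $\Sigma_m\le4d\,\Gamma_n$ as quadratic forms for all $m\ge n$. Hence $\Gamma_m\le C^2\Gamma_n$ for $m\ge n$, where $C^2=4d(d+1)$.

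For a fixed integer $r$, the ellipsoids $B_n=\{H_nz:\|z\|\le r\}$ thus satisfy $B_m\subset CB_n$ for $m\ge n$. Vitali's covering argument applies to their translates: select disjoint ones in order of increasing index, and enlarge each by the factor $1+2C$. It gives the weak $L_1$ maximal inequality. As usual, it follows that the average of $|f-f(x)|$ over $x+B_n$ tends to 0 for almost all $x$. At such points,
$$\limsup_n|f*K_{H_n}(x)-f(x)|\le2P(\|Z\|>r).$$
Let $r\to\infty$. ∎

PROOF OF THEOREM 3. In this proof, $C$ denotes constants depending only upon $K$.

*The selector.* Let $\mathcal H_k$ be the set of invertible matrices with entries in $4^{-k}\mathbb Z\cap[-k,k]$. These sets increase with $k$, contain $\mathrm{Id}$, and have at most $2^{Ck}$ elements. For $H\in\mathcal H_k$, put
$$\zeta_k=\sqrt{k2^{-k}},\qquad s_k(H)=(2^k|H|)^{-1/2}+\zeta_k,\qquad g_{kH}=\min(f_{2^k,H},2).$$
Let $\mu_k'$ be the empirical measure of the observations with indices in $(2^k,2^{k+1}]$. For $i\le k$ and $H\in\mathcal H_i$, define
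$$L_k(i,H)=\|g_{iH}\|_2^2-2\int g_{iH}\,d\mu_k'+s_i(H)^2.$$
The *candidate* $G_k$ minimizes $L_k(k,H)$ over $\mathcal H_k$. Write $g_k=g_{kG_k}$ and $s_k=s_k(G_k)$.

Apply Lemma 6 to the $g_k$, with $n_k=2^{k+1}$ and $q_k=k$. Let $P_k$ be the operator that averages a function over the cells of $\mathcal P_k$, with the value 0 on cells of measure 0 or $\infty$. It is a contraction of $L_2$. Put
$$\gamma_k=\|P_kg_k-\chi_k\|_2,$$
which is computable from the first $2^{k+2}$ observations.

We maintain a *current index* $i$, equal to 1 after stage 1. At stage $k\ge2$ we replace $i$ by $k$ if and only if

$$L_k(k,G_k)+s_k^2+\gamma_k^2\le L_k(i,G_i).\tag{15}$$

For $2^{k+2}\le n<2^{k+3}$, set $H_n=G_i$, where $i$ is the current index after stage $k$. For $n<8$, set $H_n=\mathrm{Id}$.

*The random errors.* Put
$$r_{iH}^2=\|g_{iH}-f\|_2^2+s_i(H)^2,\qquad r_k=r_{kG_k},\qquad\Xi_k=\|f\|_2^2-2\int f\,d\mu_k'.$$
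Let $W\ge1$ be the smallest number such that, for all $k$,

$$\|f_{nH}-f*K_H\|_2\le Ws_k(H),\qquad H\in\mathcal H_k,\quad2^k\le n\le2^{k+3},\tag{16}$$

$$|L_k(i,H)-\Xi_k-r_{iH}^2|\le W\zeta_kr_{iH},\qquad i\le k,\quad H\in\mathcal H_i.\tag{17}$$

We claim that $EW^2\le C$. For (16) we use the following consequence of Bousquet's (2002) inequality. Let $T$ be the norm of the mean of $n$ independent copies of a centered random element $Y$ of $L_2$. If $\|Y\|_2\le\beta$ and $E\langle Y,\phi\rangle^2\le\sigma^2$ for all unit vectors $\phi$, then
$$P\big(T>2ET+\sqrt{2\sigma^2z/n}+2\beta z/n\big)\le e^{-z},\qquad z>0.$$
Take $Y=K_H(\cdot-X_1)-f*K_H$. We may use $\beta=2\sqrt{K^*/|H|}$ and $\sigma^2=2$, and we have $ET\le\sqrt{K^*/(n|H|)}$. With $z=tk$ and $t\ge1$, the left side of (16) exceeds $Cts_k(H)$ with probability at most $e^{-tk}$.

The left side of (17) is twice the absolute deviation of $\int(g_{iH}-f)\,d\mu_k'$ from its conditional mean given $X_1,\dots,X_{2^k}$. The summands are bounded by 2 and have conditional variance at most $2r_{iH}^2$, and $r_{iH}\ge\zeta_k$. By Bernstein's inequality, the left side exceeds $Ct\zeta_kr_{iH}$ with probability at most $2e^{-tk}$.

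There are at most $2^{Ck}$ inequalities for each $k$. Summing over $k$ shows that $W$ has an exponential tail, which proves the claim.

We also need $V_k=\|\chi_k-P_kf\|_2$. Adding the variances of the cells gives $EV_k^2\le2k/2^{k+1}=\zeta_k^2$. In particular, $V_k\to0$ almost surely. Note that $\gamma_k\le r_k+V_k$.

*Part A.* Put
$$a_k=\min_{H\in\mathcal H_k}\big(\|f*K_H-f\|_2+s_k(H)\big),$$
so that $\zeta_k\le a_k\le C$. Since $f*K_H\le2$, (16) gives $\|g_{kH}-f*K_H\|_2\le Ws_k(H)$. By (17) and the choice of $G_k$, we have $r_k\le r_{kH}+W\zeta_k$ for every $H\in\mathcal H_k$. Hence $r_k\le3Wa_k$.

If (15) fails, then (17) gives
$$r_i\le(r_k^2+s_k^2+\gamma_k^2)^{1/2}+W\zeta_k\le3r_k+V_k+W\zeta_k.$$
Thus, whether or not (15) holds, the current index after stage $k$ satisfies

$$r_i\le10Wa_k+V_k.\tag{18}$$

Let $2^{k+2}\le n<2^{k+3}$. Comparing $f_n$ first with $f*K_{G_i}$ and then with $g_i$ gives
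$$\|f_n-f\|_2\le Ws_k(G_i)+Ws_i+r_i\le3Wr_i.$$
By (18) and the Cauchy–Schwarz inequality, $E\|f_n-f\|_2\le Ca_k$.

It remains to show that $a_k\le Cq$, where $q=J_n(f)+\zeta_k$. Since $a_k\le C$, we may assume that $q$ is smaller than a suitable constant, and hence that $k$ is large. Choose $H$ with $E\|f_{nH}-f\|_2\le q$. Then $\|f*K_H-f\|_2\le q$.

Because $f$ vanishes outside $Q$, we have $|\hat f(e_j)|\ge\cos(1/2)$ for all $j$. By (5), it follows that $|\hat K(H^Te_j)|\ge1/2$, and so $\|H\|\le C$. Next, $(n|H|)^{-1/2}\le Cq$. This follows from (5) and Lemma 1B if $|H|\le c_2$, and from $q\ge n^{-1/2}$ otherwise. In particular, $\|H^{-1}\|\le C2^k$.

Rounding the entries of $H$ therefore gives $H'\in\mathcal H_k$ with $\|H^{-1}H'-\mathrm{Id}\|\le C2^{-k}$. We have $|H'|\ge|H|/2$. By the condition on $K$,
$$\|f*K_{H'}-f*K_H\|_2\le\|f\|_2\|K_{H'}-K_H\|_1\le C2^{-k}.$$
Using $H'$ in the definition of $a_k$ gives $a_k\le Cq$. This proves A, and shows that $a_k\to0$.

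*Part B.* All statements below hold with probability one. Let $\mathcal A$ be the set of stages at which (15) holds. The right side of (18) tends to 0, while $r_i\ge\zeta_i>0$. Hence $\mathcal A$ is infinite.

When $k$ replaces $i$, (15) and (17) give
$$s_k^2+\gamma_k^2\le r_i^2-r_k^2+CW^2\zeta_k.$$
The differences $r_i^2-r_k^2$ telescope, and therefore

$$\sum_{k\in\mathcal A}(s_k^2+\gamma_k^2)<\infty.\tag{19}$$

Put $N_k=2^{k+2}$. By (16) and (19), each of the three sequences
$$P_kg_k-\chi_k,\qquad g_k-f*K_{G_k},\qquad f_{N_kG_k}-f*K_{G_k}$$
has summable squared $L_2$ norms over $\mathcal A$. Each thus tends to 0 almost everywhere along $\mathcal A$.

Since $g_k$ is integrable and bounded by 2, Lemma 6(i) gives $|g_k-P_kg_k|\le1/t_k$ almost everywhere for large $k$. By Lemma 6(iii), we conclude that $f*K_{G_k}\to f$ almost everywhere along $\mathcal A$.

To cover all sample sizes at which $G_k$ is in use, put
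$$M_k(x)=\sup_{n>N_k}\frac1n\Big|\sum_{N_k<j\le n}\big(K_{G_k}(x-X_j)-f*K_{G_k}(x)\big)\Big|.$$
Doob's $L_2$ inequality, applied on each range $2^lN_k<n\le2^{l+1}N_k$, gives
$$E\Big(\int M_k^2\ \Big|\ X_1,\dots,X_{N_k}\Big)\le\frac{16K^*}{N_k|G_k|}\le4K^*s_k^2.$$
For $t>0$, the event that $k\in\mathcal A$ and $\sum_{l\in\mathcal A,\,l\le k}s_l^2\le t$ is determined by $X_1,\dots,X_{N_k}$. So the sum of $\int M_k^2$ over such $k$ has expectation at most $4K^*t$. By (19), $\sum_{k\in\mathcal A}\int M_k^2<\infty$, and $M_k\to0$ almost everywhere along $\mathcal A$.

Finally, if $k$ is the index in use at sample size $n$, then
$$|f_n-f*K_{G_k}|\le|f_{N_kG_k}-f*K_{G_k}|+M_k.$$
This index tends to infinity with $n$, and B follows. ∎

PROOF OF THEOREM 4. *Part A.* Let $n_1=3$ and $n_{k+1}=n_k+\lceil n_k/\log n_k\rceil$, and put $q_k=\log n_k$. There are $O(j)$ indices $k$ with $2^j\le n_k<2^{j+1}$, so $\sum_kn_k^{-1/2}\log n_k<\infty$. Thus Lemma 6 applies to the functions $g_{n_k}$, and $E\Delta_k\le n_k^{-1/2}\log n_k$.

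For $n<n_2$, put $m=n$ and $\tilde g_n=g_n$. For $n_{k+1}\le n<n_{k+2}$, put $m=n_k$. Then $m/n\to1$. Let $w$ be a positive integrable function equal to 1 on $\{\|x\|<t_k\}$. On each cell $A\in\mathcal P_k$ of positive measure, define
$$\tilde g_n=\begin{cases}g_m+aw,&\text{if }\mu_k(A)\ge\int_Ag_m,\\ \min(g_m,a),&\text{otherwise,}\end{cases}$$
where $a\ge0$ is chosen so that $\int_A\tilde g_n=\mu_k(A)$. Leave $g_m$ unchanged on null cells. With probability one these cells have $\mu_k(A)=0$, and then $\tilde g_n$ is a density. On the exceptional event, take $\tilde g_n=g_m$.

The difference $\tilde g_n-g_m$ has one sign on each cell. Therefore
$$\|\tilde g_n-g_m\|_1=\sum_A\Big|\mu_k(A)-\int_Ag_m\Big|\le\Delta_k+\|g_m-f\|_1,$$
and (3) follows from the triangle inequality.

Now consider a cell $A$ of positive measure inside $\{\|x\|<t_k\}$. The average of $\tilde g_n$ over $A$ is $\chi_k$. By Lemma 6(i), there are two cases.

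If $g_m<t_k$ on $A$, then $g_m$ varies by at most $1/t_k$ on $A$, and so does $\tilde g_n$. If $g_m\ge t_k$ on $A$, then $\tilde g_n$ is either constant on $A$ or at least $t_k$ throughout $A$.

In both cases $|\tilde g_n-\chi_k|\le1/t_k$ on $A$, unless $\chi_k\ge t_k$ there. Since $t_k\to\infty$ and $\chi_k\to f<\infty$ almost everywhere, $\tilde g_n\to f$ almost everywhere, with probability one.

*Part B.* Choose $0<\eta<1$ such that $\beta=2\eta/(1+\eta)-c\eta>0$. List the dyadic subintervals of $[0,1]$ by generation, and let $T_j$ be the product of the $j$th interval with $[0,1]^{d-1}$. Let $\sigma_j$ equal 1 on the left half of $T_j$, $-1$ on the right half, and 0 elsewhere.

Choose $n_1<n_2<\cdots$ such that the numbers $m(n_j)$ are distinct and $\delta_{n_j}\le\beta\lambda(T_j)/2$. Regardless of the data, put
$$g_{m(n_j)}=I_Q+\eta\sigma_j,$$
and let all other $g_m$ equal $I_Q$.

Let $\varphi$ have period 1, with $\varphi=\eta$ on $[0,1/(1+\eta))$ and $\varphi=-1$ on the rest of $[0,1)$. Its mean is 0. Fix $j$, and define
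$$f^r(x)=I_Q(x)+\sigma_j(x)\varphi(2^rx_1).$$
For large $r$, this function belongs to $\mathcal F$ and satisfies
$$\|f^r-g_{m(n_j)}\|_1=\eta\lambda(T_j),\qquad\int_{T_j}|f^r-1|=\frac{2\eta}{1+\eta}\lambda(T_j).$$
Also, $f^r\to I_Q$ weakly as $r\to\infty$.

Put $Y_n(x)=\min(1,|\tilde g_n(x)-1|)$. On $Q$ we have $|f^r-1|\le1$, and hence $|\tilde g_n-f^r|\ge|f^r-1|-Y_n$. The assumed error bound then gives
$$E_{f^r}\int_{T_j}Y_{n_j}\ge\beta\lambda(T_j)-\delta_{n_j}\ge\beta\lambda(T_j)/2.$$
By Lemma 3, the same lower bound holds when the sample is uniform on $Q$.

Sum this bound over the sets $T_j$ of one late generation. For the uniform density and every $n_0$, we obtain
$$\int_Q\sup_{n\ge n_0}EY_n(x)\,dx\ge\beta/2.$$
By dominated convergence, $\limsup_nEY_n(x)>0$ on a set of positive measure. ∎
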